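# A Short Proof of the A-Nash Implementation Theorem for Concurrent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider concurrent games in which agents play pure finite-state strategies, care first about a Linear Temporal Logic (LTL) goal, and care second about their limit-average costs. A principal may add to these costs through a finite-state taxation scheme, with no cap on the size of taxes. The main theorem of Hyland, Gutierrez and Wooldridge (TARK 2023) says when she can ensure that Nash equilibria exist and that all of them satisfy her own goal. This is possible exactly when some scheme admits a desirable equilibrium and some scheme, possibly a different one, eliminates the undesirable equilibria of the cost-free game. We prove the theorem in full by a single construction: take any eliminating scheme, and add a flat surcharge once play leaves the run of one desirable equilibrium. The original proof first requires an eliminating scheme that changes the costs of undesirable equilibria only. We show that such a scheme need not exist, so the simpler argument also closes a gap.

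## 1 Introduction

*A-Nash implementation* is the problem of taxing a multi-agent system so that it has a Nash equilibrium and every Nash equilibrium satisfies a given temporal property. Call an equilibrium *good* if it satisfies the property and *bad* otherwise. The principal who sets the taxes has two tasks: she must keep a good equilibrium, and she must remove all the bad ones. These tasks can interfere, since taxes that destabilise bad equilibria may destabilise good ones too.

Our point of departure is the work of Hyland, Gutierrez and Wooldridge [6], who carried taxation from one-shot Boolean games [11] to concurrent games. In their model, strategies and taxation schemes are deterministic finite-state machines, taxes are arbitrary non-negative reals, and goals take priority over costs. Their characterisation [6, Theorem 3] says that if each of the two tasks can be done separately, then one scheme does both. Its proof localises the eliminating scheme so that it affects only bad equilibria, adds a second scheme that levels the game's own costs, and then argues that a good equilibrium survives. The localisation carries the difficulty and is not given a construction. In fact it can be impossible (Proposition 1).

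We give a proof that needs neither localisation nor levelling. Keep the eliminating scheme as it is, choose one good equilibrium of the cost-free game, and charge each agent a large flat fee on every run except the run of that equilibrium. This run becomes the cheapest for everyone. Every bad run bears the full fee, so deviating from it is at least as attractive as before.

The whole argument consists of Lemma 1 and the proof of Theorem 1, and it invokes no outside result. It does not use Propositions 1 and 2, which are proved in the supplementary material. The latter shows that the same fee gives a short proof of the criterion in [6] for eliminating a finite set of profiles, with a necessary adjustment to the notion of a cycle.

## 2 Preliminaries

We use the model of [6], and write $\mathbb R_+$ for the non-negative reals.

**Arenas and Runs:** An *arena* [1] has a finite set $\mathcal S$ of states, an initial state $s_0$, and agents $1,\dots,n$. Agent $i$ has a finite non-empty action set $Ac_i$, and $\vec{Ac}=Ac_1\times\dots\times Ac_n$ is the set of *action profiles*. The arena also has a transition function $\mathcal S\times\vec{Ac}\to\mathcal S$, a cost function $\mathcal C:\mathcal S\times\vec{Ac}\to\mathbb R_+^n$, and a labelling of states by sets of Boolean variables. An infinite sequence of action profiles determines a *run*
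$$\rho:\ s_0\xrightarrow{\vec\alpha_0}s_1\xrightarrow{\vec\alpha_1}\cdots,$$
and we identify the run with that sequence.

**Linear Temporal Logic:** We write $\rho\models\varphi$ if the sequence of labels along $\rho$ satisfies the LTL formula $\varphi$ [10]. The main proof uses only that this is a property of $\rho$. The examples use the operators $\mathbf X$ (next), $\mathbf F$ (eventually) and $\mathbf G$ (always).

**Strategies:** A *strategy* for agent $i$ is a machine $\sigma_i=(Q_i,next_i,do_i,q_i^0)$ with finitely many states. In state $q$ it plays $do_i(q)\in Ac_i$, observes the action profile $\vec\alpha$, and moves to $next_i(q,\vec\alpha)$. A *strategy profile* $\vec\sigma=(\sigma_1,\dots,\sigma_n)$ generates a unique run $\rho(\vec\sigma)$. A *deviation* by $i$ from $\vec\sigma$ is a profile obtained by replacing $\sigma_i$ alone.

**Games, Preferences, and Nash Equilibrium:** A *game* $\mathcal G$ is an arena together with an LTL goal $\gamma_i$ for each agent. The cost of a run to agent $i$ is
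$$\mathcal C_i(\rho)=\liminf_{m\to\infty}\frac1m\sum_{t<m}\mathcal C_i(s_t,\vec\alpha_t).$$
Agent $i$ strictly prefers $\rho'$ to $\rho$ if

- **(a)** $\rho'\models\gamma_i$ and $\rho\not\models\gamma_i$; or
- **(b)** the two runs agree on $\gamma_i$, and $\rho'$ costs $i$ strictly less than $\rho$.

This is the lexicographic order that the utility functions of [6] represent. A deviation is *beneficial* if the deviating agent strictly prefers the new run to the old one. The set $\mathrm{NE}(\mathcal G)$ of *Nash equilibria* consists of the profiles with no beneficial deviation, and $\mathrm{NE}_\varphi(\mathcal G)$ consists of the equilibria whose run satisfies $\varphi$. The *cost-free game* $\mathcal G^{\mathbf 0}$ is $\mathcal G$ with all costs set to zero.

## 3 Taxation Schemes

A *static* taxation scheme is a function $\mathcal S\times\vec{Ac}\to\mathbb R_+^n$. A *dynamic* taxation scheme, or simply a *scheme*, is a finite-state machine $T=(Q_T,next_T,do_T,q_T^0)$ that reads action profiles and outputs a static scheme $do_T(q)$ in each state $q$. If $q_t$ is its state in round $t$ of $\rho$, then the taxed cost of $\rho$ is
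$$\mathcal C_i^T(\rho)=\liminf_{m\to\infty}\frac1m\sum_{t<m}\Big(\mathcal C_i(s_t,\vec\alpha_t)+do_T(q_t)(s_t,\vec\alpha_t)_i\Big).$$
This is finite and non-negative. The game $\mathcal G^T$ uses these costs in (b).

Taxes have no bearing on (a), and only (a) can hold in $\mathcal G^{\mathbf 0}$. Hence, as noted in [6, 11],
$$\mathrm{NE}(\mathcal G^T)\subseteq \mathrm{NE}(\mathcal G^{\mathbf 0})\quad\text{for every scheme }T.\tag{1}$$

We need one operation on schemes, which we call a *surcharge*.

**Lemma 1.** *For every scheme $T$, strategy profile $\vec\sigma$ and vector $k\in\mathbb R_+^n$, there is a scheme $T'$ such that, for all agents $i$ and runs $\rho$,*
$$\mathcal C_i^{T'}(\rho)=\begin{cases}\mathcal C_i^T(\rho)&\text{if }\rho=\rho(\vec\sigma),\\ \mathcal C_i^T(\rho)+k_i&\text{otherwise.}\end{cases}$$

*Proof.* Let $T'$ run $T$ and the machines of $\vec\sigma$ in parallel, on the finite state set $Q_T\times Q_1\times\dots\times Q_n\times\{0,1\}$. The last bit starts at $0$. It becomes $1$ permanently once the action profile played differs from the one the machines of $\vec\sigma$ prescribe. The output is that of $T$, plus $k$ if the bit is $1$.

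On $\rho(\vec\sigma)$ the bit stays $0$. On any other run it is $1$ in all but finitely many rounds. The average extra tax on $i$ then converges to $k_i$, so the inferior limit rises by exactly $k_i$. ∎

**Example 1.** Let $\mathcal A$ be the cost-free arena with one agent, actions $a,b$, and states $s_a,s_b$. Play starts at $s_a$, action $x$ always leads to $s_x$, and the variable $p$ holds at $s_a$ only. Every static scheme gives the runs $a^\omega$ and $ba^\omega$ the same cost. Applying Lemma 1 to the zero scheme, the strategy "always $a$" and $k=1$ makes $a^\omega$ free, while every other run costs $1$.

## 4 Nash Implementation

Fix a game $\mathcal G$ and an LTL goal $\Upsilon$ for the principal. A run is *good* if it satisfies $\Upsilon$ and *bad* otherwise. A profile is good or bad according to its run.

**E-Nash Implementation:** The schemes that admit a good equilibrium form the set
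$$\mathrm{ENI}(\mathcal G,\Upsilon)=\{T\mid \mathrm{NE}_\Upsilon(\mathcal G^T)\neq\emptyset\}.$$

**A-Nash Implementation:** Those that also admit no bad equilibrium form the set
$$\mathrm{ANI}(\mathcal G,\Upsilon)=\{T\mid \mathrm{NE}(\mathcal G^T)=\mathrm{NE}_\Upsilon(\mathcal G^T)\neq\emptyset\}.$$

A scheme $T$ *eliminates* a set $X$ of profiles if $\mathrm{NE}(\mathcal G^T)\cap X=\emptyset$, and $X$ is *eliminable* if some scheme does so.

The proof in [6] asserts that if $\mathrm{NE}_{\neg\Upsilon}(\mathcal G^{\mathbf 0})$ is eliminable, then it can be eliminated without changing the cost of any other profile, because good and bad equilibria generate different runs. However, a single finite machine may have infinitely many runs to separate, and the assertion fails already in the arena of Example 1.

**Proposition 1.** *There are a one-agent game $\mathcal G$ and an LTL goal $\Upsilon$ such that $\mathrm{ENI}(\mathcal G,\Upsilon)\ne\emptyset$ and $\mathrm{NE}_{\neg\Upsilon}(\mathcal G^{\mathbf 0})$ is eliminable, but every scheme eliminating this set raises the cost of some good equilibrium of $\mathcal G^{\mathbf 0}$.*

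For finite sets, eliminability has a combinatorial description. A deviation by $i$ is *initial* if it changes the run and does not turn $\gamma_i$ from true to false. A *deviation graph* $\Gamma$ is a directed graph whose nodes are profiles and whose edges are some of the initial deviations between them. Let $\Gamma_i$ be the graph on the *runs* of these nodes, with an arc $\rho(\vec\sigma)\to\rho(\vec\sigma')$ for each edge $(\vec\sigma,\vec\sigma')$ of $\Gamma$ on which $i$ deviates.

**Proposition 2.** *A finite set $X$ of profiles is eliminable if and only if there is a finite deviation graph $\Gamma$ in which every member of $X$ has an outgoing edge and every $\Gamma_i$ is acyclic.*

This is [6, Proposition 2] with cycles taken among runs rather than profiles. Section 6 proves it by repeated surcharges and shows that the change is needed.

We now turn to the main theorem, exactly as stated in [6]. Its proof uses neither proposition, and the set to be eliminated may be infinite.

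**Theorem 1** ([6, Theorem 3]). *For every game $\mathcal G$ and LTL formula $\Upsilon$, we have $\mathrm{ANI}(\mathcal G,\Upsilon)\neq\emptyset$ if and only if*

1. *$\mathrm{ENI}(\mathcal G,\Upsilon)\neq\emptyset$, and*
2. *$\mathrm{NE}_{\neg\Upsilon}(\mathcal G^{\mathbf 0})$ is eliminable.*

*Proof.* A scheme in $\mathrm{ANI}(\mathcal G,\Upsilon)$ admits a good equilibrium and no bad one, so it witnesses both conditions.

Conversely, assume both conditions. By inclusion (1), the first gives a good equilibrium $\vec\sigma^*$ of $\mathcal G^{\mathbf 0}$, and the second gives a scheme $T$ that admits no bad equilibrium. Put $\rho^*=\rho(\vec\sigma^*)$ and $k_i=\mathcal C_i^T(\rho^*)$. Let $T'$ be the scheme given by Lemma 1 for $T$, $\vec\sigma^*$ and $k$.

*The profile $\vec\sigma^*$ is an equilibrium of $\mathcal G^{T'}$.* No deviation from it satisfies (a), because it is an equilibrium of $\mathcal G^{\mathbf 0}$. None satisfies (b), because under $T'$ the run $\rho^*$ costs agent $i$ exactly $k_i$ and every other run costs at least $k_i$.

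*No bad profile $\vec\sigma$ is an equilibrium of $\mathcal G^{T'}$.* Under $T$, some agent $i$ has a beneficial deviation $\vec\sigma'$ from $\vec\sigma$. Since $\rho(\vec\sigma)$ is bad, it differs from $\rho^*$. Passing to $T'$ therefore raises $i$'s cost for $\rho(\vec\sigma)$ by exactly $k_i$, and $i$'s cost for $\rho(\vec\sigma')$ by at most $k_i$. Goals are unaffected, so the deviation remains beneficial.

Hence $T'\in\mathrm{ANI}(\mathcal G,\Upsilon)$. ∎

The proof gives slightly more than the statement. When the two conditions hold, the principal can retain *any* good equilibrium of $\mathcal G^{\mathbf 0}$ she chooses, and she collects nothing beyond the taxes of $T$ when it is played. The argument is also unchanged if the goals are arbitrary sets of runs, or if each agent is confined to a subclass of the finite-state strategies, such as those of bounded memory.

## 5 Related Work and Conclusions

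The model and the statement of Theorem 1 are due to Hyland, Gutierrez and Wooldridge [6], who build on the taxation of Boolean games by Wooldridge, Endriss, Kraus and Lang [11]. The study of eliminability through initial deviations goes back to Harrenstein, Turrini and Wooldridge [4]. Our proof of Proposition 2 keeps the idea, used in [6], of taxing runs according to their rank in an acyclic graph.

The surcharge is a familiar device. It is a grim trigger in the sense of Friedman [2], operated by the principal. Transfers that are promised but never made on the desired outcome are central to the $k$-implementation of Monderer and Tennenholtz [8]. In [6] itself, an absorbing penalty state appears in the example separating static from dynamic schemes, and machines that track finitely many runs appear in the proof of the finite criterion. Our contribution is to place such a trigger on top of an *arbitrary* eliminating scheme, and to observe that this preserves every beneficial deviation from every bad profile.

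Related models include reward schemes under a budget [3], reward machines [9], and incentives for agents with quantitative temporal goals [7]. Hyland's dissertation [5] studies incentives more broadly. We have not been able to consult its full text, and our comparison is with the proof in [6], the only earlier proof of Theorem 1 known to us.

In summary, the principal need not separate all good runs from all bad ones. It is enough to recognise one good run, and the agents' own strategies supply a finite machine that does so. The argument relies on the absence of a cap on taxes, and it does not settle the complexity of A-Nash implementation, which was left open in [6].

## References

[1] R. Alur, T. A. Henzinger & O. Kupferman (2002): *Alternating-time temporal logic.* Journal of the ACM 49(5), pp. 672–713.

[2] J. W. Friedman (1971): *A non-cooperative equilibrium for supergames.* Review of Economic Studies 38(1), pp. 1–12.

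[3] J. Gutierrez, M. Najib, G. Perelli & M. Wooldridge (2024): *Designing equilibria in concurrent games with social welfare and temporal logic constraints.* Logical Methods in Computer Science 20(4), pp. 21:1–21:30.

[4] P. Harrenstein, P. Turrini & M. Wooldridge (2017): *Characterising the manipulability of Boolean games.* IJCAI 2017, pp. 1081–1087.

[5] D. Hyland (2026): *A Computational Perspective on Incentives in Multi-Agent Systems.* DPhil dissertation, University of Oxford.

[6] D. Hyland, J. Gutierrez & M. Wooldridge (2023): *Incentive engineering for concurrent games.* TARK 2023, EPTCS 379, pp. 344–358. arXiv:2307.05076.

[7] D. Hyland, M. Mittelmann, A. Murano, G. Perelli & M. Wooldridge (2024): *Incentive design for rational agents.* KR 2024.

[8] D. Monderer & M. Tennenholtz (2004): *K-implementation.* Journal of Artificial Intelligence Research 21, pp. 37–62.

[9] M. Najib & G. Perelli (2024): *Synthesis of reward machines for multi-agent equilibrium design.* ECAI 2024. arXiv:2408.10074.

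[10] A. Pnueli (1977): *The temporal logic of programs.* FOCS 1977, pp. 46–57.

[11] M. Wooldridge, U. Endriss, S. Kraus & J. Lang (2013): *Incentive engineering for Boolean games.* Artificial Intelligence 195, pp. 418–439.

## 6 Supplementary Material

**Proposition 1.** *There are a one-agent game $\mathcal G$ and an LTL goal $\Upsilon$ such that $\mathrm{ENI}(\mathcal G,\Upsilon)\ne\emptyset$ and $\mathrm{NE}_{\neg\Upsilon}(\mathcal G^{\mathbf 0})$ is eliminable, but every scheme eliminating this set raises the cost of some good equilibrium of $\mathcal G^{\mathbf 0}$.*

*Proof.* Take the arena $\mathcal A$ of Example 1, with $\gamma_1=\top$ and $\Upsilon=\mathbf{GF}p$. Every strategy is an equilibrium of $\mathcal G^{\mathbf 0}=\mathcal G$, and every ultimately periodic word over $\{a,b\}$ is the run of a strategy. The bad runs are those ending in $b^\omega$. A static tax of $1$ on action $b$ gives each bad run cost $1$ and gives $a^\omega$ cost $0$. It therefore admits a good equilibrium and eliminates the bad ones.

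Now let $T$ be any scheme that eliminates the bad equilibria. Consider the finite graph on $\mathcal S\times Q_T$ whose edges, labelled $a$ or $b$, are the joint transitions of the arena and $T$. Choose a word $w$ leading from the initial vertex to a vertex $z$ in a strongly connected component that no edge leaves. By appending copies of $b$ to $w$, we may assume that $b^\ell$ leads from $z$ back to $z$ for some $\ell\ge1$.

The total tax on this cycle is positive. Otherwise $wb^\omega$ would cost $0$, and a strategy generating it would be a bad equilibrium of $\mathcal G^T$.

Since no edge leaves the component, some word $av$ also leads from $z$ back to $z$. The run $w(b^\ell av)^\omega$ is good and ultimately periodic, so it is the run of a good equilibrium of $\mathcal G^{\mathbf 0}$. It traverses the taxed cycle in every period, so $T$ raises its cost above $0$. ∎

**Proposition 2.** *A finite set $X$ of profiles is eliminable if and only if there is a finite deviation graph $\Gamma$ in which every member of $X$ has an outgoing edge and every $\Gamma_i$ is acyclic.*

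*Proof.* Suppose $T$ eliminates $X$. For each member of $X$, choose one deviation that is beneficial under $T$. Beneficial deviations are initial, so these choices form a finite deviation graph. Each arc of $\Gamma_i$ is a strict improvement for $i$, so $\Gamma_i$ is acyclic.

Conversely, given $\Gamma$, let $R$ be the finite set of runs of its nodes. For each $i$, acyclicity gives a numbering $h_i:R\to\mathbb N$ that strictly increases along the arcs of $\Gamma_i$. Let $M$ exceed every one-round cost in $\mathcal G$. Starting from the zero scheme, apply Lemma 1 once for each $\rho\in R$, using a profile that generates $\rho$ and the fees $k_i=Mh_i(\rho)$. Under the resulting scheme $T$, each $\rho\in R$ bears every surcharge except its own:
$$\mathcal C_i^T(\rho)=\mathcal C_i(\rho)-Mh_i(\rho)+M\sum_{\pi\in R}h_i(\pi).$$
Since $0\le\mathcal C_i(\rho)<M$, this cost strictly decreases along every arc of $\Gamma_i$. An initial deviation never loses the deviator's goal, so every edge of $\Gamma$ is beneficial under $T$. Hence $T$ eliminates $X$. ∎

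**Remark.** In [6], a deviation cycle is a path of *profiles* whose two ends generate the same run, and the criterion forbids such cycles when only one agent deviates. Read literally, this is not sufficient for eliminability.

Take $\mathcal A$ with $\gamma_1=\mathbf{XG}p\vee\mathbf{XG}\neg p$, which only $a^\omega$ and $b^\omega$ satisfy. Let $\sigma_a,\sigma_b$ be the two constant strategies, and let $\sigma_a',\sigma_b'$ be copies of them with an extra unreachable state. The set $\{\sigma_a,\sigma_b\}$ is not eliminable, since under any scheme a cheapest member of it is an equilibrium. Yet the graph with edges $\sigma_a\to\sigma_b'$ and $\sigma_b\to\sigma_a'$ has no path of positive length whose ends generate the same run. The graph $\Gamma_1$ does detect the cycle $a^\omega\to b^\omega\to a^\omega$.
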